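# Sampling under Strong Dissipativity: The Sharp Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A potential $f$ is strongly dissipative if $\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge m\|x-y\|^2-b$. We determine how hard it is to sample from $\nu_*=e^{-f}$ under this condition. In every dimension, and with no bound on the smoothness of $f$, the largest possible logarithmic Sobolev constant is $m^{-1}e^{b/2}(1+b)^{-3/2}$ up to an absolute factor. The exponent is intrinsic to the problem: for smooth potentials with large dimension and condition number, the best possible algorithm makes $e^{(1/2+o(1))b}$ queries. We also show that once the Langevin diffusion overlaps the target in total variation, it converges in Chi-squared and every Rényi divergence after a dimension-free additional time. As applications, we find the sharp order of the logarithmic Sobolev constant for Gaussian convolutions of compactly supported measures and for Lipschitz perturbations of strongly convex potentials.

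## 1 Introduction

Let $\nu_*=e^{-f}$ be a probability density on $\mathbb R^d$. The standard route to sampling from it is the Langevin diffusion
$$dz_t=-\nabla f(z_t)\,dt+\sqrt2\,dB_t,\tag{1.1}$$
or a discrete version such as Langevin Monte Carlo (LMC) or the proximal sampler. We measure the error of a law $\rho$ in total variation (TV) and in the stronger Chi-squared and Rényi divergences,
$$\chi^2(\rho|\nu_*)=\int\Big(\frac{\rho}{\nu_*}\Big)^2d\nu_*-1,\qquad R_\alpha(\rho|\nu_*)=\frac1{\alpha-1}\log\int\Big(\frac{\rho}{\nu_*}\Big)^\alpha d\nu_* .$$
Convergence rates are governed by the logarithmic Sobolev constant of $\nu_*$. This is the least $\lambda$ such that
$$\operatorname{Ent}_{\nu_*}(u^2)\le2\lambda\int\|\nabla u\|^2d\nu_*\qquad\text{for all }u\in C_c^\infty .\tag{LSI}$$

Erdogdu, Hosseinzadeh and Zhang [EHZ22] studied $L$-smooth potentials satisfying
$$\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge m\|x-y\|^2-b\qquad\text{for all }x,y.\tag{1.2}$$
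They proved that $\widetilde O(\lambda^2L^4m^{-2}(b+d)/\epsilon)$ steps of LMC give Chi-squared error $\epsilon$ from a Gaussian start.

For $b=0$, the Bakry–Émery theorem gives $\lambda\le1/m$. For $b>0$, the price of non-convexity is hidden in $\lambda$, and the general bound on $\lambda$ in [EHZ22] is exponential in $d$. Coupling methods avoid the dimension, but they put the condition number $\kappa=L/m$ in the exponent. It is therefore natural to ask what the defect $b$ really costs, and whether a better algorithm could avoid that cost.

We answer both questions.

- **The sharp constant.** Condition (1.2) alone implies $\lambda\le e^{b/2}/m$. More precisely, the worst case is of order $m^{-1}e^{b/2}(1+b)^{-3/2}$, for every $b$ and every $d$ (Theorem 5).

- **The optimal complexity.** If $b$ is large and $\kappa,d\ge b^2$, every sampler needs $\Omega(\sqrt b\,e^{b/2})$ queries, even with access to derivatives of all orders. By our bound on $\lambda$, proximal samplers match this up to a polynomial in $b,\kappa,d$ (Theorem 6).

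- **All divergences converge together.** For each target and each starting point, the mixing times of (1.1) in TV, KL, Chi-squared and Rényi divergence differ by a dimension-free amount (Theorem 7). The costs of dimension and of non-convexity turn out to add rather than multiply (Corollary 8).

- **Classical perturbation problems.** If $\mu$ is supported in a ball of radius $R$, the worst-case constant of $\mu*\mathcal N(0,\mathrm I)$ is of order $e^{R^2/2}/(1+R)$. The same formula governs Lipschitz perturbations (Corollary 9).

The method is to reduce (LSI) to line segments, where (1.2) survives. On a segment, we pair points on the two sides of a barrier so that their distance stays away from zero, where (1.2) carries no information. Section 2 explains these two steps. Section 3 states the main results, Section 4 gives examples, and Section 5 lists open problems. Longer proofs are in the appendices.

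**Related work.** Reflection coupling gives dimension-free bounds on the spectral gap and on Wasserstein contraction [CW97, Ebe16]. For $L$-smooth potentials satisfying (1.2), their exponential factor is $(1+\kappa)^{b/8}$. Dimension-free logarithmic Sobolev inequalities for potentials that are convex at infinity appear in [MCJ+19, UFI26], with a Hessian bound in the exponent. We know of no earlier bound under (1.2) that is uniform in both $d$ and $L$.

Algorithms for approximately convex functions [BLNR15] assume uniform closeness to a convex function. Approximate convexity along lines does not imply such closeness with a dimension-free constant [CP93]. We use the localization lemma of [LS93] instead. Its use for Gaussian isoperimetry and (LSI) under convexity goes back to [Bob03, CM17].

Our lower bound uses the hidden-cap idea of Zhou and Suzuki [ZS26], who proved that $\Omega(\lambda L)$ queries are needed under (LSI). What is new is a cap whose defect $b$ is as small as possible. The matching algorithms come from [FYC23] and [GYH+26], the latter building on [Ope26].

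Bounded mixing windows in TV were obtained by Salez [Sal25] under positive curvature, and by Pedrotti [Ped26] for Lipschitz perturbations of strongly convex potentials. Cutoff in $L^p$ for $p>1$ is treated in [CS08]. Theorem 7 shows that these transitions occur at the same time. Its proof adapts Wang's combination of a Harnack inequality with concentration [Wan97]. A related passage from sub-Gaussian couplings to Rényi bounds appears in [AC24].

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$. The law of $z_t$ is $\pi_t$, and the semigroup of (1.1) is $P_t$. The norm $\|\cdot\|_q$ is that of $L^q(\nu_*)$. Results quoted from the literature are collected in Appendix C as (F1)–(F6).

## 2 Reduction to One Dimension: Motivation and Assumptions

**Assumption 1.** The potential $f$ is $C^1$ and satisfies (1.2) with $m>0$ and $b\ge0$.

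**Assumption 2.** The potential $f$ is $C^2$ with $\|\nabla^2f\|\le L$. We put $\kappa=L/m\ge1$.

This section uses only Assumption 1.

**Motivating Example.** Let $b\ge2$, $a=\sqrt{b-1}$, and
$$\nu_*=\tfrac12\mathcal N(-ae_1,\mathrm I)+\tfrac12\mathcal N(ae_1,\mathrm I),\qquad f(x)=\tfrac12\|x\|^2-\log\cosh(ax_1)+\text{const}.$$
With $r=\|x-y\|$, the left side of (1.2) is at least $r^2-2ar\ge r^2/b-b$. So Assumption 1 holds with $m=1/b$.

The function $u=\tanh(ax_1)$ has mean zero. With $W\sim\mathcal N(0,1)$,
$$\int u^2d\nu_*=1-e^{-a^2/2}\,\mathbb E\operatorname{sech}(aW)\ge\tfrac13,\qquad \int\|\nabla u\|^2d\nu_*=a^2e^{-a^2/2}\,\mathbb E\operatorname{sech}^3(aW)\le ae^{-a^2/2}.\tag{2.1}$$
Since (LSI) implies the Poincaré inequality with the same constant,
$$\lambda\ge\frac{e^{a^2/2}}{3a}\ge\frac{e^{b/2}}{5m\,b^{3/2}}.\tag{2.2}$$
We will show that no target, in any dimension, is worse than this one by more than an absolute factor.

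**First step: needles.** A *needle* of $\nu_*$ is a probability measure $\mu$ on a bounded segment with density proportional to $\ell^{d-1}e^{-f}$, where $\ell\ge0$ is affine. Using arc length, we identify the interior of the segment with an interval $I$ and write $\mu=e^{-F}$. Since $-\log\ell$ is convex, Assumption 1 gives
$$F'(x)-F'(y)\le\frac b{y-x}-m(y-x)\qquad\text{for }x<y\text{ in }I.\tag{2.3}$$

**Lemma 1.** *If every needle of $\nu_*$ satisfies (LSI) with constant $\Lambda$, then $\lambda\le\Lambda$.*

**Proof.** Suppose not. Then there is $u\in C_c^\infty$ with $\int u^2d\nu_*=1$ and
$$\int\big(u^2\log u^2-2\Lambda\|\nabla u\|^2\big)\,d\nu_*>0 .$$
Multiply $u$ by a constant slightly below one. This inequality persists, and now also $\int(1-u^2)\,d\nu_*>0$.

By the localization lemma (F1), both strict inequalities hold for some $\mu$ that is a needle or a point mass. Because $\int u^2d\mu<1$,
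$$\operatorname{Ent}_\mu(u^2)\ge\int u^2\log u^2\,d\mu>2\Lambda\int\|\nabla u\|^2d\mu .$$
This is impossible for a point mass, and it contradicts the hypothesis for a needle. ∎

**Second step: barriers on a line.** The right side of (2.3) is not integrable at $y-x=0$. This singularity is the source of the $\log\kappa$ in the exponent of coupling bounds. We avoid it by moving the two points in the same direction.

**Lemma 2.** *Let $F$ satisfy (2.3). Let $z_1\le z_2$, $w=z_2-z_1$ and $s,t>0$, with $z_1-s$ and $z_2+t$ in $I$. Then*
$$\frac{F(z_1)-F(z_1-s)}s+\frac{F(z_2)-F(z_2+t)}t\le\frac b{\sqrt{st}+w}-\frac m2(s+t).\tag{2.4}$$

**Proof.** The left side equals
$$\int_0^1\big[F'(z_1-\theta s)-F'(z_2+(1-\theta)t)\big]\,d\theta .$$
The two arguments are at distance $r_\theta=w+\theta s+(1-\theta)t$. Apply (2.3), and note that $\int_0^1r_\theta\,d\theta\ge(s+t)/2$. For the remaining term, two uses of Cauchy–Schwarz give
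$$\int_0^1\frac{d\theta}{r_\theta}\le\Big(\int_0^1\frac{d\theta}{r_\theta^2}\Big)^{1/2}=\frac1{\sqrt{(s+w)(t+w)}}\le\frac1{\sqrt{st}+w}.\qquad∎$$

For any $m>0$, put $g=f-\frac m2\|\cdot\|^2$ and define the *convexity defect*
$$\beta_m(f)=\sup_{x,y,\ \theta\in[0,1]}\big\{g(\theta x+(1-\theta)y)-\theta g(x)-(1-\theta)g(y)\big\}.$$

**Lemma 3.** *For any $C^1$ potential and any $m>0$, we have $\lambda\le e^{\beta_m(f)}/m$. Under Assumption 1, $\beta_m(f)\le b/2$.*

**Proof.** On a segment, the convex envelope $\bar g$ of $g$ is an infimum over convex combinations of two points. Hence $0\le g-\bar g\le\beta_m(f)$ there. The potential of a needle is therefore an $m$-strongly convex function plus a function of oscillation at most $\beta_m(f)$. The first claim follows from (F2) and Lemma 1.

For the second claim, apply (2.4) with $z_1=z_2=z$ to the restriction $F$ of $f$ to a line. Multiplying by $st/(s+t)$ gives
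$$F(z)-\frac{t\,F(z-s)+s\,F(z+t)}{s+t}\le\frac{b\sqrt{st}}{s+t}-\frac m2st\le\frac b2-\frac m2st.\tag{2.5}$$
For the quadratic $\frac m2\|\cdot\|^2$, the left side equals $-\frac m2st$. Subtracting gives $\beta_m(f)\le b/2$. ∎

Lemma 3 identifies the exponent but misses (2.2) by a factor $b^{3/2}$. To recover this factor, we study near-equality in (2.4). When $m=1$, a barrier of nearly maximal height has width $O(b^{-1})$, and the wells beside it have width $O(b^{-1/2})$. This leads to the next lemma, which is proved in Appendix B.

**Lemma 4.** *Under Assumption 1 with $b\ge4$, every needle satisfies (LSI) with constant $Cm^{-1}e^{b/2}b^{-3/2}$.*

## 3 Main Results

**Theorem 5.** *Under Assumption 1,*
$$\lambda\le\frac{e^{b/2}}m\Big(1\wedge\frac C{(1+b)^{3/2}}\Big).$$
*Conversely, for every $d\ge1$, $m>0$ and $b\ge0$, some smooth potential satisfying Assumption 1 has*
$$\lambda\ge\frac{e^{b/2}}{5m(1+b)^{3/2}} .$$

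At $b=0$ the upper bound is the Bakry–Émery theorem with its exact constant. Inserted in [EHZ22], Theorem 5 shows that $\widetilde O(\kappa^4e^b(b+d)/\epsilon)$ steps of LMC give Chi-squared error $\epsilon$. That guarantee is thus nearly linear in $d$ on the whole strongly dissipative class.

A large value of $\lambda$ only says that the diffusion is slow. For instance, the mixture of Section 2 is easy to sample by other means. We next show that no method avoids the factor $e^{b/2}$ on the whole class.

Consider $C^\infty$ potentials with $\nabla f(0)=0$ that satisfy Assumptions 1 and 2 with known parameters. A query at $x$ returns $f(x)-f(0)$ and all derivatives of $f$ at $x$. Let $N_*(d,b,\kappa)$ be the least worst-case expected number of queries with which a randomized adaptive algorithm achieves TV error $1/5$ on this class. By scaling, $N_*$ depends on $m$ and $L$ only through $\kappa$.

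**Theorem 6.** *Suppose that $b$, $\kappa$ and $d/b$ exceed an absolute constant. Then*
$$N_*\ge c\sqrt b\,\exp\Big\{\frac b2\Big(1-\frac{13}{\sqrt\kappa}-\frac{5b}d\Big)\Big\}.$$
*In the other direction, $N_*=\widetilde O(\kappa\sqrt d\,e^{b/2})$, and $N_*\le C_\gamma\,\kappa e^{b/2}(d+\kappa e^{b/2})^\gamma$ for every $\gamma>0$. Consequently,*
$$\frac{\log N_*}b\longrightarrow\frac12$$
*whenever $b,\kappa,d/b\to\infty$ with $\log\kappa=o(b)$ and $\log d=O(b)$.*

Here $\widetilde O$ hides powers of $b$, $\log\kappa$ and $\log d$. The lower bound applies in particular to tempering, annealing and momentum methods.

### 3.1 From total variation to Chi-squared and Rényi divergence

The first phase of the analysis in [EHZ22] waits for the density ratio to fall from $e^{O(d)}$ to $O(1)$, and allots time of order $\lambda\log d$ to this. The next theorem locates that moment for each individual target, up to a dimension-free error.

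**Theorem 7.** *Let Assumptions 1 and 2 hold, and let $\pi_0=\mathcal N(x_0,\sigma^2\mathrm I)$ with $x_0\in\mathbb R^d$ and $0\le\sigma^2\le1/m$. Fix $\alpha\ge2$ and $0<\epsilon\le1/2$. Suppose that for some $T\ge0$, $z_T$ can be coupled with $X\sim\nu_*$ so that*
$$\mathbb P\Big(\|z_T-X\|\le2\sqrt{(1+b)/m}\Big)\ge\epsilon.\tag{3.1}$$
*This holds in particular if $\mathrm{TV}(\pi_T,\nu_*)\le1-\epsilon$. Then $\chi^2(\pi_t|\nu_*)\vee R_\alpha(\pi_t|\nu_*)\le\epsilon$ for all $t\ge T+\Delta$, where*
$$\Delta=C\lambda\Big[(1+b)\log(2\kappa)+\log\frac\alpha\epsilon\Big].$$

By Theorem 5, $\Delta$ has a bound independent of $d$ and $x_0$. In the reverse direction, $R_\alpha\le M$ or $\mathrm{KL}\le M$ implies $\mathrm{TV}\le1-e^{-M}/2$, by the Bretagnolle–Huber inequality. So for fixed $m,b,L,\alpha$, the mixing times in all these divergences, at any fixed thresholds, differ by bounded amounts. If one of them diverges along a sequence of targets, all of them exhibit cutoff at the same time.

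The factor $\lambda$ in $\Delta$ is necessary. In the example of Section 2, start from $\pi_0=\mathcal N(ae_1,\mathrm I)=(1+u)\nu_*$, whose TV error is at most $1/2$. The spectral theorem and (2.1) give
$$2\,\mathrm{TV}(\pi_t,\nu_*)\ge\int u\,P_tu\,d\nu_*\ge\tfrac13-t\,ae^{-a^2/2}.$$
Thus the error stays above $1/8$ for a time of order $m^{-1}e^{b/2}b^{-3/2}$.

**Corollary 8.** *With the assumptions and initialization of Theorem 7, but without (3.1), the conclusion holds for all*
$$t\ge\frac1{2m}\log\big(1\vee m\,\mathcal W_2(\pi_0,\nu_*)^2\big)+\Delta .$$
*If $\nabla f(x_0)=0$, the first term is at most $\frac1{2m}\log(2d+b)$.*

The dimension is therefore paid for at the strongly convex rate $m$. The factor $e^{b/2}$ never multiplies $\log d$.

## 4 Examples

### 4.1 Lipschitz perturbations and Gaussian convolutions

**Corollary 9.** *Let $f=f_{\rm sc}+f_{\rm p}$ with both terms $C^1$. Suppose that $f_{\rm sc}$ is $m_0$-strongly convex and that the range of $\nabla f_{\rm p}$ has diameter at most $2B$. With $a=B/\sqrt{m_0}$,*
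$$\lambda\le\frac{C\,e^{a^2/2}}{m_0(1+a)} .$$
*This is optimal up to the value of $C$, for all $m_0$, $B$ and $d$.*

**Proof.** With $b=1+a^2$, we have $m_0r^2-2Br\ge(m_0/b)r^2-b$ for all $r\ge0$. Apply Theorem 5 with $m=m_0/b$. Optimality follows by scaling (2.2) when $a\ge1$, and from a Gaussian when $a<1$. ∎

**Ex 1: Lipschitz perturbations.** The corollary applies when $f_{\rm p}$ is $B$-Lipschitz, a case that goes back to [AS94]. The transport bound of [BP24] gives $m_0^{-1}e^{a^2+4a}$ here.

**Ex 2: Gaussian mixtures.** Let $\nu_*$ be the law of $Y+\sigma W$, where $W$ is an independent standard Gaussian vector and the support of $Y$ has diameter at most $2R$. Then $\nabla f(x)=\sigma^{-2}(x-\mathbb E[Y\mid Y+\sigma W=x])$, so
$$\lambda\le\frac{C\sigma^3}{\sigma+R}\,e^{R^2/(2\sigma^2)} .$$
A dimension-free bound was conjectured in [BGMZ18] and proved in [CCN21], with exponential factor $e^{4R^2/\sigma^2}$. Our bound shows that two equal atoms are the worst mixing law, up to an absolute factor.

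### 4.2 Convexity at large distances

**Corollary 10.** *Suppose $f$ is $C^1$ and $\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge-r\,\omega(r)$ whenever $\|x-y\|=r>0$. Then for every $m'>0$,*
$$\lambda\le\frac1{m'}\exp\Big(\frac14\int_0^\infty\big(\omega(r)+m'r\big)_+\,dr\Big).$$

**Proof.** Let $G$ be the restriction of $f-\frac{m'}2\|\cdot\|^2$ to a line. Its convexity defect at the points $z-s,\ z,\ z+t$ is
$$\frac{st}{s+t}\int_0^1\big[G'(z-\theta s)-G'(z+\theta t)\big]d\theta\le\frac{st}{(s+t)^2}\int_0^{s+t}\big(\omega(r)+m'r\big)_+dr .$$
Use $st\le(s+t)^2/4$ and Lemma 3. ∎

So (LSI) holds with the same exponent that reflection coupling gives for the spectral gap. For instance, if $\omega(r)=Kr$ for $r\le R$ and $\omega(r)=-m_0r$ beyond, with $K\ge0$, then $\lambda\le e\,(m_0^{-1}\vee R^2/8)\,e^{KR^2/8}$.

Under Assumptions 1 and 2 we may take $\omega(r)=Lr\wedge(b/r-mr)$. Direct integration gives
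$$\int_0^\infty\big(\omega(r)+m'r\big)_+dr=\frac b2\log\frac{L+m}{m-m'}\qquad(0<m'<m).\tag{4.1}$$
The choice $m'=m/(2+b)$ yields $\lambda\le2(2+b)m^{-1}(1+\kappa)^{b/8}$. This complements Theorem 5 when $\kappa$ is small.

## 5 Conclusion

Under strong dissipativity, non-convexity costs a factor $e^{b/2}$ up to polynomial terms. This holds for the logarithmic Sobolev constant in every dimension, and for the best algorithm once $d$ and $\kappa$ are large. Several questions remain.

- We identify the query exponent only as $\kappa\to\infty$. By (4.1), it is smaller than $1/2$ for small fixed $\kappa$, and we do not know its value.
- The optimal exponent is attained by proximal samplers. For unadjusted LMC, our results only place it between $1/2$ and $1$.
- Theorem 7 concerns the diffusion. A version for LMC with a dimension-free step size would be valuable, as would the removal of $\log\kappa$ from the window.

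## A Proofs of the Main Results

**Proof of Theorem 5.** Lemma 3 gives $\lambda\le e^{b/2}/m$, which suffices for $b<4$. Lemmas 1 and 4 give the additional factor for $b\ge4$.

For the converse, take $\mathcal N(0,\mathrm I/m)$ if $b<2$, and use (2.2) if $b\ge2$. A dilation changes neither $b$ nor $m\lambda$, so every value of $m$ is covered. ∎

**Proof of Theorem 6.** *Upper bounds.* Theorem 5 gives $\lambda L\le\kappa e^{b/2}$. Since $\nabla f(0)=0$, (LSI) gives
$$\mathrm{KL}\big(\mathcal N(0,\mathrm I/L)\,\big|\,\nu_*\big)\le\tfrac\lambda2\,\mathbb E_{x\sim\mathcal N(0,\mathrm I/L)}\|\nabla f(x)-Lx\|^2\le2\lambda Ld .$$
Both upper bounds now follow from (F6). It remains to prove the lower bound.

*The hard potentials.* By scaling, take $m=\sqrt{6/\kappa}$ and $L=6/m$. Set
$$a=\sqrt{(1-m)b},\qquad \xi=\frac{(1-2m)a-1/a}{\sqrt{d+4a^2}}\in(0,\tfrac12).$$
Fix a smooth function $\eta$ with $0\le\eta'\le2$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $h$ by $h(0)=0$ and $h'(s)=2a\,\eta(s/(ma))$. For a unit vector $v$, let
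$$s_v(x)=\langle v,x\rangle-\xi\|x\|,\qquad K_v=\{s_v>0\},\qquad f_v(x)=\tfrac12\|x\|^2-h(s_v(x)).$$
Each point outside the cone $K_v$, including the origin, has a neighborhood on which $f_v$ equals $f_0=\frac12\|\cdot\|^2$. Hence $f_v$ is smooth and $\nabla f_v(0)=0$.

*Assumption 1.* On $K_v$, the vector $\nabla s_v=v-\xi x/\|x\|$ has squared norm at most $1-\xi^2$. Any two such vectors differ by at most $2\xi\le1$. The convex hull of these vectors and the origin therefore has diameter at most one.

Since $0\le h'\le2a$, the range of $\nabla(h\circ s_v)$ has diameter at most $2a$. The left side of (1.2) is thus at least $r^2-2ar\ge mr^2-b$.

*Assumption 2.* Where $h\circ s_v$ is not locally zero, we have $\|x\|\ge s_v(x)\ge ma$. Therefore
$$\|\nabla^2f_v\|\le1+\sup h''+\frac{2a\,\xi}{ma}\le1+\frac4m+\frac1m\le L .$$

*The cone carries most of the mass.* We have $h(s)\ge2a(s-2ma)$ for all $s$. For $W\sim\mathcal N(0,\mathrm I)$, a Gaussian shift and Jensen's inequality give
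$$\mathbb Ee^{h(s_v(W))}\ge e^{2a^2(1-2m)}\,\mathbb Ee^{-2a\xi\|W+2av\|}\ge\exp\Big(2a^2(1-2m)-2a\xi\sqrt{d+4a^2}\Big)=e^2 .$$
Since $h\circ s_v=0$ off $K_v$, the law proportional to $e^{-f_v}$ gives $K_v$ mass at least $1-e^{-2}$.

*The cone is hard to find.* Let $v$ be uniform on the sphere. Any fixed point lies in $K_v$ with probability at most $p=\mathbb P(v_1>\xi)$. The density of $v_1$ is at most $\sqrt d\,(1-s^2)^{(d-3)/2}$. Inserting the factor $s/\xi\ge1$ and integrating, we get
$$p\le\frac{\sqrt d}{\xi(d-1)}\,e^{-(d-1)\xi^2/2}.$$
Here $\xi\sqrt d\ge c\sqrt b$, and
$$(d-1)\xi^2\ge\big((1-4m)a^2-2\big)\Big(1-\frac{5b}d\Big)\ge b\Big(1-5m-\frac{5b}d\Big)-2 .$$

Consider a valid algorithm with at most $N$ expected queries. On each $f_v$, it stops within $10N$ queries and returns a point of $K_v$ with probability at least $1-e^{-2}-\frac15-\frac1{10}>\frac12$.

Run it on $f_0$ with the same random seed. The two runs agree until the first query in $K_v$. So with probability above $1/2$, the run on $f_0$ has its output or one of its first $10N$ queries in $K_v$. That run is independent of $v$, and hence $(10N+1)p\ge1/2$. Since $5m\le13/\sqrt\kappa$, the lower bound follows. ∎

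**Proof of Theorem 7.** Let $r_0=2\sqrt{(1+b)/m}$, and let $\ell\ge r_0$ be as in Lemma 12 below. Put $\delta=1/(32L\ell^2)\le1/128$ and $M=4/\epsilon$.

*Step 1: rare sets stay rare.* We claim that
$$\pi_{T+1/L}(A)\le M\,\nu_*(A)^\delta\qquad\text{for every Borel set }A.\tag{A.1}$$
Since $\pi_{T+1/L}$ has a density, we may assume $\nu_*(A)>0$. Let
$$G=\{P_{1/L}\mathbf 1_A\le2\nu_*(A)/\epsilon\}.$$
By stationarity and Markov's inequality, $\nu_*(G)\ge1-\epsilon/2$. Then (3.1) gives $\pi_T(\operatorname{dist}(\cdot,G)\le r_0)\ge\epsilon/2$.

Apply Lemma 12 and the inequality $(r-r_0)_+^2\ge r^2/2-r_0^2$. For every $r\ge0$,
$$\pi_T\big(\operatorname{dist}(\cdot,G)>r\big)\le\frac2\epsilon e^{-(r-r_0)_+^2/(4\ell^2)}\le\frac3\epsilon e^{-r^2/(8\ell^2)} .$$
On the other hand, if $\operatorname{dist}(x,G)\le r$, the Harnack inequality (F4) gives
$$P_{1/L}\mathbf 1_A(x)\le\sqrt{2\nu_*(A)/\epsilon}\;e^{Lr^2}.$$
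Choose $r$ so that $e^{Lr^2}=\nu_*(A)^{-1/4}$. Integrating $P_{1/L}\mathbf 1_A$ against $\pi_T$ yields
$$\pi_{T+1/L}(A)\le\sqrt{2/\epsilon}\;\nu_*(A)^{1/4}+\frac3\epsilon\,\nu_*(A)^\delta,$$
which implies (A.1).

*Step 2: a moment slightly above one.* Let $H=\pi_{T+1/L}/\nu_*$. Taking $A=\{H>y\}$ in (A.1) gives $y\,\nu_*(A)\le M\nu_*(A)^\delta$. Hence $\nu_*(H>y)\le(M/y)^{1+\delta}$ for $y\ge M$. With $q=1+\delta/2$,
$$\int H^qd\nu_*\le M^q\Big(1+\frac q{1+\delta-q}\Big)\le\frac{3M^q}\delta,\qquad\text{so}\qquad\|H\|_q\le\frac{12}{\epsilon\delta}.$$

*Step 3: all moments.* By reversibility, the density ratio at time $T+1/L+s$ is $P_sH$. We apply (F5) in three consecutive stages.

1. After time $\frac\lambda2\log(2/\delta)$, hypercontractivity bounds the $L^2$ norm of the ratio by $12/(\epsilon\delta)$.
2. After a further time $\lambda\log(24/(\epsilon^2\delta))$, the ratio is within $\epsilon/2$ of $1$ in $L^2$.
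3. After a further time $\frac\lambda2\log\alpha$, it is within $\epsilon/2$ of $1$ in $L^\alpha$, and it remains so.

From then on, $\chi^2\le\epsilon^2/4$ and $R_\alpha\le\frac\alpha{\alpha-1}\log(1+\epsilon/2)\le\epsilon$.

It remains to bound the total time. We have $\log(1/\delta)\le C(1+b)\log(2\kappa)$. Also $1/L\le\lambda$, because integration by parts under $\nu_*$ gives
$$1=\operatorname{Cov}(x_1,\partial_1f)^2\le\operatorname{Var}(x_1)\,\mathbb E\,\partial_1^2f\le\lambda L .$$
So the total additional time is at most $\Delta$. ∎

**Proof of Corollary 8.** Drive $z_t$ and a stationary copy $X_t$ by the same Brownian motion, starting from an optimal coupling. As observed in [EHZ22], condition (1.2) gives
$$\frac d{dt}\|z_t-X_t\|^2\le-2m\|z_t-X_t\|^2+2b .$$
At $T=\frac1{2m}\log(1\vee m\mathcal W_2^2)$, we get $\mathbb E\|z_T-X_T\|^2\le(1+b)/m$. Markov's inequality then gives (3.1).

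If $\nabla f(x_0)=0$, then for $X\sim\nu_*$,
$$d=\mathbb E\langle\nabla f(X),X-x_0\rangle\ge m\,\mathbb E\|X-x_0\|^2-b .$$
The independent coupling now shows that $m\mathcal W_2^2\le2d+b$. ∎

## B Main Technical Lemmas

To prove Lemma 4, rescale so that $m=1$, and let $b\ge4$. Fix a needle $\mu=e^{-F}$ on $I$. Its density extends continuously to $\bar I$. Define
$$\phi_-(z)=e^{F(z)}\mu(x\le z),\qquad\phi_+(z)=e^{F(z)}\mu(x\ge z),\qquad\Phi=\frac{e^{b/2}}{\sqrt b}.$$
A point is a bottleneck when both $\phi_-$ and $\phi_+$ are large. The next lemma says that nearly extremal bottlenecks lie close together and split the mass nearly evenly.

**Lemma 11.** *There is an absolute constant $C_1$ with the following property. Let $z_1\le z_2$ in $I$, and put $w=z_2-z_1$, $p=\phi_-(z_1)$ and $q=\phi_+(z_2)$. If $p\wedge q>2e^{3b/8}$, then there is $D\ge(bw/6)^{2/3}$ such that*
$$p\wedge q\le C_1\Phi e^{-D/2},\qquad p\vee q\le C_1\Phi e^{2D}.$$

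**Proof.** For $s,t>0$ with $z_1-s$ and $z_2+t$ in $\bar I$, put
$$U(s)=F(z_1)-F(z_1-s)-\frac b2+\frac{s^2}4,\qquad V(t)=F(z_2)-F(z_2+t)-\frac b2+\frac{t^2}4 .$$
Then $p=e^{b/2}\int e^{U(s)-s^2/4}ds$ and $q=e^{b/2}\int e^{V(t)-t^2/4}dt$. Inequality (2.4), extended to endpoints by continuity, becomes
$$\frac{U(s)}s+\frac{V(t)}t\le\frac b{\sqrt{st}+w}-\frac b{2s}-\frac b{2t}-\frac{s+t}4.\tag{B.1}$$

Let $D=-(\sup U\wedge\sup V)$. Since $p\wedge q\le\sqrt\pi\,e^{b/2-D}$, the hypothesis forces $D<b/8$. Both $U$ and $V$ tend to $-b/2$ at zero, so their suprema are attained at some $s_0,t_0>0$.

*Lower bound on $D$.* Multiply (B.1) at $(s_0,t_0)$ by $s_0t_0/(s_0+t_0)$. The left side becomes an average of the two suprema, so it is at least $-D$. Writing $\tau=\sqrt{s_0t_0}$ and using $s_0+t_0\ge2\tau$, we get
$$D\ge\frac{bw}{2(\tau+w)}+\frac{\tau^2}4 .$$
Hence $D>0$ and $\tau\le2\sqrt D$. Since $D<b/8$, also $w\le\tau/3$. It follows that $bw\le2D(\tau+w)\le6D^{3/2}$.

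*Width of the wells.* Take $t=t_0$ in (B.1), and discard $w$ and the last term. With $y=\sqrt{s/t_0}$,
$$U(s)\le Dy^2-\frac b2(1-y)^2\le2D-\frac b4(1-y)^2.\tag{B.2}$$
The second step uses $y^2\le2+2(1-y)^2$ and $D<b/8$.

Uniformly in $t_0>0$, we have
$$\int_0^\infty\exp\Big(-\frac b{24}\big(1-\sqrt{s/t_0}\big)^2-\frac{s^2}4\Big)ds\le\frac C{\sqrt b}.\tag{B.3}$$
Indeed, the range $s\le t_0/4$ contributes at most $\sqrt\pi e^{-b/96}$. After substituting $s=t_0y^2$, the remaining range contributes at most $Ct_0e^{-t_0^2/64}/\sqrt b$.

By (B.2) and (B.3), $p\le C\Phi e^{2D}$. The same bound holds for $q$ by symmetry.

Finally, one of the two suprema equals $-D$; say it is that of $U$. Average the bound $U\le-D$ and (B.2) with weights $5/6$ and $1/6$. This gives
$$U(s)\le-\frac D2-\frac b{24}(1-y)^2,$$
and (B.3) yields $p\le C\Phi e^{-D/2}$. ∎

**Proof of Lemma 4.** Place the median of $\mu$ at $0$. For $z\ge0$ in $I$, we have $\phi_+\le\phi_-$. Put
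$$J(z)=-\log\mu(x\ge z)=\log\Big(1+\frac{\phi_-(z)}{\phi_+(z)}\Big)\ge\log2 .$$
Then $J'=1/\phi_+$ and $e^F=\phi_+e^J$. By the Bobkov–Götze criterion (F3) and symmetry, it suffices to prove that
$$J(x)\int_0^x\phi_+(z)\,e^{J(z)-J(x)}dz\le\frac{C\Phi}b\qquad\text{for all }x>0\text{ in }I.\tag{B.4}$$

Split $[0,x]$ into three sets:
$$S_1=\{J\le b^2,\ \phi_+>2e^{3b/8}\},\qquad S_2=\{J\le b^2,\ \phi_+\le2e^{3b/8}\},\qquad S_3=\{J>b^2\}.$$
For $z\le x$ we have $J(x)e^{J(z)-J(x)}\le J(z)+1\le3J(z)$. On $S_1$ and $S_2$ it is therefore enough to bound $\int J\phi_+$.

*The set $S_1$.* Since $\phi_-\ge\phi_+$, Lemma 11 applies to every pair of points in $S_1$. It shows that the level set $\{z\in S_1:\phi_+(z)>C_1\Phi e^{-r}\}$ is empty for $r\le0$. For $r>0$, two points in this level set must have $D<2r$, so its diameter is at most $6(2r)^{3/2}/b$. Integrating over levels gives
$$\int_{S_1}\sqrt{\phi_+}\,dz\le\sqrt{C_1\Phi}\int_0^\infty\frac{e^{-r/2}}2\cdot\frac{6(2r)^{3/2}}b\,dr\le\frac{C\sqrt\Phi}b .$$

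Next apply the lemma with $z_1=z_2=z\in S_1$, and put $y=\phi_+(z)/(C_1\Phi)$. Then $y\le e^{-D/2}\le1$ and $\phi_-/\phi_+\le e^{2D}/y\le y^{-5}$. Hence
$$J^2\phi_+\le C_1\Phi\,y\log^2(1+y^{-5})\le C\Phi .$$
Combining the last two displays gives $\int_{S_1}J\phi_+\le C\Phi/b$.

*The set $S_2$.* Inequality (2.5) also holds for needles. With $s=t$, it shows that for $x'\le0\le z\le x''$,
$$e^{-F(x')/2}\,e^{-F(x'')/2}\le e^{b/2-z^2/8}\,e^{-F((x'+x'')/2)} .$$
The Prékopa–Leindler inequality then gives $\frac12e^{-J(z)}\le e^{b-z^2/4}$. So $J(z)\le b^2$ implies $z\le3b$, and
$$\int_{S_2}J\phi_+\le6b^3e^{3b/8}\le\frac{C\Phi}b .$$

*The set $S_3$.* We claim that $\phi_+\le6/\sqrt J$ here. Fix $z\in S_3$, so that $J=J(z)>16$. We may assume $\phi_+(z)\ge1/\sqrt J$. Then
$$\phi_-(z)=(e^J-1)\,\phi_+(z)>\sqrt\pi\,e^{J/2}.$$
Hence some $s>0$ satisfies $F(z)-F(z-s)\ge J/2-s^2/4$. By (2.4) with $w=0$ and the AM–GM inequality, for every admissible $t$,
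$$F(z)-F(z+t)\le b\sqrt{\frac ts}-t\Big(\frac J{2s}+\frac s4\Big)\le\frac{b^2}J-\frac t4\Big(\frac Js+s\Big)\le1-\frac{t\sqrt J}2 .$$
Exponentiating and integrating in $t$ gives $\phi_+(z)\le2e/\sqrt J$, which proves the claim.

Since $dz=\phi_+\,dJ$, the contribution of $S_3$ to (B.4), if $S_3$ is nonempty, is at most
$$36\,J(x)\int_{16}^{J(x)}\frac{e^{r-J(x)}}r\,dr\le C\le\frac{C'\Phi}b .$$
This completes the proof of (B.4). ∎

The last lemma combines reflection coupling [Ebe16] with a standard martingale argument (cf. [DGW04]). Its constant is poor, but it enters Theorem 7 only through a logarithm.

**Lemma 12.** *With the assumptions and initialization of Theorem 7, let $\ell^2=4(1+b)(4\kappa)^{3b/8}/m$. For every $T\ge0$ and all Borel sets $G_1,G_2$ at distance at least $r$,*
$$\pi_T(G_1)\,\pi_T(G_2)\le e^{-r^2/(4\ell^2)} .$$

**Proof.** Let $\omega(r)=Lr\wedge(b/r-mr)$. Define $\psi$ by $\psi(0)=0$ and
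$$\psi'(r)=\exp\Big(-\frac14\int_0^r\big(\omega(s)+ms/2\big)_+ds\Big).$$
By (4.1), $\zeta\le\psi'\le1$, where $\zeta=(4\kappa)^{-b/8}$. Therefore
$$4\psi''+\omega\psi'\le-\frac m2\,r\psi'\le-\frac{\zeta m}2\,\psi .$$

Couple two solutions of (1.1) by reflection until they meet, and let them coincide afterwards. Before meeting, their distance $r_t$ has drift at most $\omega(r_t)$ and quadratic variation $8\,dt$. Itô's formula gives $\mathbb E\psi(r_t)\le e^{-\zeta mt/2}\psi(r_0)$. Since $\zeta r\le\psi(r)\le r$, every $1$-Lipschitz function $u$ satisfies
$$\operatorname{Lip}(P_tu)\le\zeta^{-1}e^{-\zeta mt/2}.$$

The martingale $t\mapsto P_{T-t}u(z_t)$ thus has total quadratic variation at most $2/(\zeta^3m)$. Its initial value is a $\zeta^{-1}$-Lipschitz function of a Gaussian vector with covariance at most $\mathrm I/m$. The exponential martingale bound and Gaussian concentration give
$$\mathbb Ee^{\theta(u(z_T)-\mathbb Eu(z_T))}\le e^{3\theta^2/(2\zeta^3m)}\le e^{\theta^2\ell^2/2}\qquad(\theta\in\mathbb R).$$

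Apply this to $u=\operatorname{dist}(\cdot,G_1)$ with parameters $\theta\ge0$ and $-\theta$, and multiply the two bounds. We obtain $\pi_T(G_1)\pi_T(G_2)e^{\theta r}\le e^{\theta^2\ell^2}$. Take $\theta=r/(2\ell^2)$. ∎

## C Useful Lemmas

**(F1) Localization** [LS93, Lemma 2.5]. Let $g_1,g_2$ be continuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are $x,y\in\mathbb R^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that
$$\int_0^1\ell(\theta)^{d-1}g_i\big((1-\theta)x+\theta y\big)\,d\theta>0\qquad\text{for }i=1,2.$$

**(F2) Bakry–Émery and Holley–Stroock** [BGL14, Chapter 5]. A probability measure on an interval with an $m$-strongly convex potential satisfies (LSI) with constant $1/m$. Adding a function of oscillation $\beta$ to the potential multiplies the constant by at most $e^\beta$.

**(F3) Bobkov–Götze** [BG99, Theorem 5.3]. Let $\mu=e^{-F}$ be a probability density on an interval $I$, with median $0$. Its logarithmic Sobolev constant is at most $C(D_+\vee D_-)$, where
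$$D_+=\sup_{x\in I,\ x>0}\ \mu([x,\infty))\log\frac1{\mu([x,\infty))}\int_0^xe^{F},$$
and $D_-$ is defined symmetrically.

**(F4) Harnack inequality** ([Wan97]; [BGL14, Theorem 5.6.1]). If $\nabla^2f\succeq-L\,\mathrm I$, then for every bounded measurable $g\ge0$,
$$(P_tg(x))^2\le P_t(g^2)(y)\,\exp\Big(\frac{L\|x-y\|^2}{1-e^{-2Lt}}\Big).$$
At $t=1/L$, the exponent is at most $2L\|x-y\|^2$.

**(F5) Hypercontractivity and spectral gap** [BGL14, Chapters 4–5]. Under (LSI), $\|P_tg\|_{q'}\le\|g\|_q$ whenever $q>1$ and $q'-1\le(q-1)e^{2t/\lambda}$. Moreover, $\|P_tg\|_2\le e^{-t/\lambda}\|g\|_2$ whenever $\int g\,d\nu_*=0$.

**(F6) Proximal samplers.** Let $d\ge2$, let $f$ satisfy Assumption 2 with $\nabla f(0)=0$, and let $\lambda$ be a known upper bound on the logarithmic Sobolev constant. Let $0<\epsilon<1/4$.

- By [GYH+26, Theorem 1], for every $\gamma>0$, TV error $\epsilon$ is attained with at most $C_\gamma\,\lambda L\,(d+\lambda L+1/\epsilon)^\gamma$ gradient queries.
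- By [FYC23], TV error $\epsilon$ is attained with $\widetilde O(\lambda L\sqrt d)$ expected first-order queries. The hidden factor is polylogarithmic in $\lambda L$, $d$, $1/\epsilon$ and the initial KL divergence.
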